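# Tight Error Bounds for the Central Limit Approximation of Markov Population Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markov population models are often verified by replacing the underlying Markov chain with a Gaussian process, its central limit approximation. We determine the error of this replacement up to constant factors, with no stability assumption. We treat models with smooth interaction rates whose fluid trajectory stays away from the boundary after time 1. The error is measured in total variation, on trajectories observed at equally spaced times. For $N$ agents and horizon $T$ it has order $\min(1,\mathcal E)$, where $\mathcal E$ is computed by integrating differential equations along the fluid trajectory. This holds up to an additive term, which is $O(\sqrt{T/N})$ when the predicted fluctuations are polynomially small in $N$. The lower bound applies to every Gaussian process, once the integer counts are spread over their lattice cells. For example, on a hyperbolic attracting limit cycle with nonvanishing curvature, the error vanishes exactly when $T=o(N^{1/3})$. We also give one-sided bounds, polynomial in $T$ and in the predicted variance, for individual and collective properties specified by timed automata with one global clock.

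## 1. Introduction

A Markov population model describes $N$ interacting agents by a Continuous Time Markov Chain whose state space is usually too large to explore. Bortolussi, Lanciani and Nenzi [1] verify such models through stochastic approximations. They check individual agents against the fluid limit, and collective properties against the *Central Limit Approximation* (CLA), also called the linear noise approximation. They prove that the answers are correct as $N\to\infty$ with the horizon $T$ fixed.

A user, however, has one value of $N$ and one of $T$, and needs to know whether to trust the answer. Tight error bounds for this purpose are singled out in [1] as the hardest problem left open. The general bounds rest on Gronwall's inequality. They contain a factor $e^{CT}$, and so stop being informative when $T$ is of order $\log N$, whether the model is stable, oscillating or unstable.

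We give a computable quantity that bounds the error of the CLA from above *and from below*, with constants independent of $N$ and $T$. It measures how much the CLA disagrees with itself when it is restarted from one of its own samples.

**Related Work.** Fluid and central limit model checking were developed in [2, 3, 1, 4]. The classical quantitative CLA is due to Kurtz [5], with a constant exponential in $T$. Near an exponentially stable equilibrium, Prodhomme [6] obtains pathwise couplings over much longer horizons. Bounds on equilibrium distributions, also under stability assumptions, appear in [7, 8]. Errors of the fluid limit are studied in [9, 10]. To our knowledge, no earlier result gives matching upper and lower bounds for general fluid dynamics.

Diagnostics based on exact simulation are proposed in [11]. Restarting the CLA is used for statistical inference in [12], and its long-time failure for oscillators motivates [13].

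Our proofs adapt several known ideas:

- comparing path laws through one-step Hellinger distances [14];
- proving limit theorems from a score estimate and a Poincaré inequality [15, 16], where we compute the score with Mecke's formula and a Bismut-type perturbation;
- the continuation argument of a posteriori numerical analysis [17].

**Contributions.** Assume that the rates are smooth and that, after time 1, all fluid occupancies and rates are bounded below.

- We determine the total variation error of the CLA on trajectories observed at integer times, up to constant factors and an explicit additive term (Theorem 5.1).
- We prove the same lower bound for *every* Gaussian process. Above the additive term, no correction of means and covariances improves the trajectory law by more than a constant factor.
- We obtain the exact horizon of validity on limit cycles and at unstable equilibria, under nondegeneracy conditions (Corollary 5.2).
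- We bound the error of the algorithms of [1] for individual and collective path properties without any exponential factor (Theorem 6.1). These bounds are one-sided.

The constants are not made explicit.

**Paper Structure.** Sections 2 and 3 introduce models and properties. Section 4 describes the approximations and states a local limit theorem. Section 5 contains the two-sided bound, and Section 6 treats timed properties. Section 7 concludes. The proofs are in the appendix.

## 2. Markov Population Models

**Definition 2.1 (Population model).** A population model has a finite set $S$ of agent states, $N$ agents, and a finite list of transitions. A transition $\tau$ consists of $m=m_\tau$ labelled local moves $s_j\xrightarrow{\alpha_j}s_j'$ and a function $\rho_\tau:\mathbb R^S\to[0,\infty)$. Let $X(t)$ count the agents in each state, and let $\hat X=X/N$. Every ordered tuple of distinct agents in states $s_1,\dots,s_m$ performs $\tau$ at rate $N^{1-m}\rho_\tau(\hat X)$.

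Constant functions $\rho_\tau$ give mass-action kinetics. The update vector and the limit rate of $\tau$ are

$$v_\tau=\sum_j(e_{s'_j}-e_{s_j}),\qquad f_\tau(x)=\rho_\tau(x)\prod_j x_{s_j}.$$

The total rate of $\tau$ is $a_\tau=Nf_\tau(\hat X)+O(1)$.

Let $\mathbb L$ be the lattice generated by the update vectors, and let $V\neq\{0\}$ be its real span. Derivatives and covariance matrices are read on $V$. We fix a basis of $\mathbb L$, and call the parallelepiped that it spans, centred at the origin, the *cell*.

**Running Example.** In the network epidemic of [1], a node is susceptible ($S$), infected ($I$) or patched ($R$). An infected node can infect a susceptible one. The moves $S\to I$, $S\to R$, $I\to R$ and $R\to S$ also occur spontaneously. All the $\rho_\tau$ are positive constants.

## 3. Individual and Collective Properties

Fix an integer horizon $T\ge2$.

A *trajectory property* is any event determined by $\hat X(2),\dots,\hat X(T)$. Any other spacing of the observations reduces to this one by changing the unit of time. We omit time 1 in order to allow initial states on the boundary of the simplex.

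To compare counts with a continuous law, we spread each count over its cell. Let $U_2,\dots,U_T$ be independent and uniform on the cell, and set $\tilde X_i=\hat X(i)+U_i/N$. Conversely, let $[y]$ be the point of $\hat X(0)+\mathbb L/N$ whose rescaled cell contains $y$. This is a multivariate form of the finite-size threshold correction of [1].

**Definition 3.1 (Error).** For an approximation $Y'=(Y'_2,\dots,Y'_T)$, let

$$\Delta(Y')=d_{TV}\big((\tilde X_i)_i,(Y'_i)_i\big),\qquad \Delta^\circ(Y')=d_{TV}\big((\hat X(i))_i,([Y'_i])_i\big).$$

Thus $\Delta^\circ$ is the largest error in the probability of a trajectory property.

A *local path property* is given, as in [1], by a deterministic timed automaton $\mathbb D$ with one clock that is never reset (a 1gDTA). It has a finite state set $\mathcal Q$ and absorbing final states. Each agent carries a copy of $\mathbb D$. When the agent moves, the new automaton state is determined by the old one, the move and the current time.

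Let $\Xi$ be the number of agents accepted by time $T$. The *individual* problem asks for $\mathbb E\Xi/N$, the probability that a uniformly chosen agent is accepted. The *collective* problem asks for $\mathbb P(\Xi/N\in[a,b])$.

## 4. Stochastic Approximations

**Fluid Approximation.** Let $F=\sum_\tau v_\tau f_\tau$, and let $\varphi_t$ be the flow of $F$. The fluid trajectory is $\Phi(t)=\varphi_t(x_0)$, where $x_0$ is a point of the simplex with $\hat X(0)-x_0\in V$. We write $\Phi_i=\Phi(i)$.

Throughout, we fix an integer $k\geq2$ and assume the following.

- **(A1)** The functions $\rho_\tau$ and their derivatives up to order $k+1$ are bounded by $L$. Moreover, $|\hat X(0)-x_0|\le L/N$.
- **(A2)** For $t\in[1,T]$, every coordinate of $\Phi(t)$ and every rate $f_\tau(\Phi(t))$ is at least $\lambda>0$.

The positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the list of local moves, the cell, $k$, $L$ and $\lambda$. They do not depend on $N$, $T$ or $x_0$.

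In the running example the spontaneous moves connect all states. Hence (A2) holds from every initial state, with $\lambda$ independent of $T$.

**Central Limit Approximation.** Put $G=\sum_\tau v_\tau v_\tau^\top f_\tau$, and let $\Psi(t,u)$ be the propagator of $\dot w=DF(\Phi(t))w$. The CLA is the Gaussian process

$$Y(t)=\Phi(t)+N^{-1/2}\int_0^t\Psi(t,u)\,G(\Phi(u))^{1/2}\,dW(u),$$

where $W$ is a Brownian motion. Its covariance is $\mathbf C(t)/N$, with

$$\mathbf C(t)=\int_0^t\Psi(t,u)G(\Phi(u))\Psi(t,u)^\top du .$$

We write $Y_i=Y(i)$ and

$$K=1+\sup_{t\le T}\operatorname{tr}\mathbf C(t).$$

The fluctuations predicted by the CLA therefore have size at most $\sqrt{K/N}$.

**Restarting.** Write $\varphi=\varphi_1$, and let $\Sigma(x)$ be the value of $\mathbf C(1)$ when the fluid trajectory starts at $x$. The CLA restarted at $y$ predicts the law $\mathcal N(\varphi(y),\Sigma(y)/N)$ one time unit later. The original CLA, given $Y_i=y$, predicts

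$$\mathsf Q_i(y)=\mathcal N\big(\Phi_{i+1}+D\varphi(\Phi_i)(y-\Phi_i),\ \Sigma(\Phi_i)/N\big).$$

The restarted prediction is accurate in the Hellinger distance $H$, defined by $H^2=\frac12\int(\sqrt p-\sqrt q)^2$. Recall that $H^2\le d_{TV}\le\sqrt2H$.

**Lemma 4.1.** *Start the chain at a normalised state $x$ such that $f_\tau(\varphi_t(x))\ge\lambda/2$ for all $\tau$ and all $t\in[0,1]$. If $U$ is independent and uniform on the cell, then*

$$H\big(\hat X(1)+U/N,\ \mathcal N(\varphi(x),\Sigma(x)/N)\big)\lesssim N^{-1/2}.$$

The choice of distance matters, because errors of successive steps add in squares under $H$.

## 5. The Error of the Central Limit Approximation

### 5.1. The error indicator

The two predictions above differ by the terms that linearisation discards. For $z\in V$, let

$$b_i(z)=\sum_{j=2}^{k}\frac{D^j\varphi(\Phi_i)[z,\dots,z]}{j!},\qquad S_i(z)=\sum_{j=1}^{k-1}\frac{D^j\Sigma(\Phi_i)[z,\dots,z]}{j!}.$$

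**Definition 5.1 (Error indicator).** With Euclidean norms on vectors and matrices, set

$$\mathcal E^2=\sum_{i=2}^{T-1}\mathbb E\Big[N\,|b_i(Y_i-\Phi_i)|^2+|S_i(Y_i-\Phi_i)|^2\Big],\qquad \varepsilon^2=\frac TN+\frac{TK^{k+1}}{N^k}.$$

The derivatives of $\varphi$ and $\Sigma$ solve variational equations on unit intervals. The expectations are Gaussian moments, hence explicit polynomials in $\mathbf C(i)/N$. So $\mathcal E$ requires no simulation, and the number of equations is independent of $N$.

If $K\le N^{(k-1)/(k+1)}$, then $\varepsilon\le\sqrt{2T/N}$. For infinitely smooth rates, a suitable $k$ thus covers $K\le N^{1-\delta}$ for any fixed $\delta>0$.

### 5.2. Matching upper and lower bounds

**Theorem 5.1.** *Under (A1) and (A2), the following hold for all $N$ and all $T\ge2$.*

*(i) The CLA satisfies*
$$\Delta(Y)\le C(\mathcal E+\varepsilon).$$

*(ii) Every jointly Gaussian $Y'$, and in particular the CLA, satisfies*
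$$\Delta(Y')\ge c\min(1,\mathcal E)-C\varepsilon .$$

*(iii) For the CLA, both bounds also hold with $\Delta^\circ$ in place of $\Delta$.*

In (ii), $Y'$ need not be Markov, and its mean and covariance are arbitrary. It may, for instance, be built from the exact moments of the chain.

Taking $k=2$ in (i) gives a simple sufficient criterion:

$$\Delta(Y)\lesssim K\sqrt{T/N}.\tag{1}$$

Indeed, if $K\le N$ then $\mathcal E^2+\varepsilon^2\lesssim TK^2/N$, and otherwise (1) is trivial.

### 5.3. Horizons of validity

In the next result, stability refers to the flow on $x_0+V$. The constants may also depend on the model and on the orbit.

**Corollary 5.2.** *Assume (A1) with $k=2$. Let $x_0$ lie on an equilibrium or periodic orbit along which all coordinates and rates are positive. There are $T_0,N_0$ such that the following hold for $T\ge T_0$ and $N\ge N_0$.*

*(a) At a linearly stable equilibrium, $\Delta(Y)\lesssim\sqrt{T/N}$.*

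*(b) On a hyperbolic attracting periodic orbit whose curvature never vanishes,*
$$\Delta(Y)\asymp\min\big(1,\ T^{3/2}/\sqrt N\big).$$

*(c) Suppose that $x_0$ is an equilibrium and that $DF(x_0)$ has a simple real eigenvalue $\mu>0$, exceeding the real parts of the others. If its eigenvector $e$ satisfies $D^2F(x_0)[e,e]\ne0$, then*
$$\Delta(Y)\asymp\min\big(1,\ e^{2\mu T}/\sqrt N\big).$$

*The same estimates hold for $\Delta^\circ(Y)$. The lower bounds in (b) and (c) hold for $\Delta(Y')$ for every Gaussian $Y'$.*

In (b) the CLA fails at $T\asymp N^{1/3}$, while its predicted fluctuations are still only of order $N^{-1/3}$. In (c) it fails at time $(\log N)/(4\mu)$, half the time at which those fluctuations become macroscopic.

**Remark 5.1.** The lower bounds concern the worst trajectory property. A particular property, or a single marginal, may be approximated well for longer. Likewise, the couplings of [6] last longer than the horizon in (a), in a weaker metric.

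## 6. Model Checking Individual and Collective Properties

The algorithms of [1] synchronise the agents with $\mathbb D$. The resulting model has agent states $S\times\mathcal Q$, and its transitions are the original ones with an automaton state attached to each participant. It generally violates (A2), since automaton states may be empty or may drain. We therefore impose (A1) and (A2) only on the original model.

Let $p_{\mathbb D}$ be the accepted fraction at time $T$ in the fluid limit of the synchronised model. Let $\sigma^2/N$ be the variance of that fraction in its CLA. The algorithms return $p_{\mathbb D}$ for the individual problem, and use $\mathcal N(p_{\mathbb D},\sigma^2/N)$ for the collective one.

**Theorem 6.1.** *Assume (A1), (A2) and $\hat X(0)=x_0$, and let $\eta=T^2K/\sqrt N$. For every 1gDTA,*

$$\big|\mathbb E\Xi/N-p_{\mathbb D}\big|\lesssim\eta^2 .$$

*Suppose also that $\sigma>0$. Put $\Xi^*=(\Xi-Np_{\mathbb D})/(\sigma\sqrt N)$, and let $\xi$ be standard normal. If $h$ and its first three derivatives are bounded by 1, then*

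$$|\mathbb Eh(\Xi^*)-\mathbb Eh(\xi)|\lesssim(1+\sigma^{-3})\,\eta .$$

*For every interval $I$,*

$$|\mathbb P(\Xi^*\in I)-\mathbb P(\xi\in I)|\lesssim\big((1+\sigma^{-3})\,\eta\big)^{1/4}.$$

*The constants depend on $\mathbb D$ only through $|\mathcal Q|$.*

Here $K$ is computed once from the original model and serves for all automata. We do not claim that the exponents in this theorem are optimal.

## 7. Conclusion

For smooth models away from the boundary, the error of the CLA on observed trajectories is comparable to its disagreement with its own restart, up to the term $\varepsilon$. The same quantity limits every Gaussian approximation. Timed properties of agents admit bounds in which the predicted variance and a power of $T$ replace the Gronwall factor.

Three questions remain open: constants small enough for populations of a few hundred agents, models in which some species stay rare, and two-sided bounds for one prescribed collective property.

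## Appendix A. Proofs

We use the Burkholder–Davis–Gundy, Doob and Paley–Zygmund inequalities, together with the following standard facts.

- **(F1)** A Gaussian law with covariance at most $\Lambda I$, conditioned on a convex set, satisfies $\operatorname{Var}\psi\le\Lambda\,\mathbb E|\nabla\psi|^2$ [18].
- **(F2)** A martingale $M$ with $M_0=0$ satisfies $u\,\mathbb P\big(\sum_{i\le n}(M_i-M_{i-1})^2>u^2\big)\le3\,\mathbb E|M_n|$ for $u>0$ [19].
- **(F3)** A polynomial $P$ of degree at most $k$ in any number of jointly Gaussian variables satisfies $\|P\|_4\le3^{k/2}\|P\|_2$ [20].
- **(F4)** If $\Sigma$ has spectrum in $[c,C]$, then both $d_{TV}$ and $H$ between $\mathcal N(y,\Sigma/N)$ and $\mathcal N(y',\Sigma'/N)$ are $\asymp\min(1,\sqrt N|y-y'|+|\Sigma-\Sigma'|)$. The dimension is fixed here. The upper bound follows from the explicit relative entropy, and the lower bound by projecting on a line.

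**Lemma A.1.** *Let $M$ be a compensated jump martingale in fixed dimension, with bounded jumps, bounded intensity and $M_0=0$. Let $\Lambda_t$ be a deterministic, absolutely continuous, nondecreasing matrix function with $\Lambda_0=0$. If $h$ and its first three derivatives are bounded by 1, then*

$$|\mathbb Eh(M_T)-\mathbb Eh(\mathcal N(0,\Lambda_T))|\lesssim\mathbb E\int_0^T|d\langle M\rangle-d\Lambda|+\mathbb E\sum_{t\le T}|M_t-M_{t-}|^3 .$$

*Proof.* Apply Itô's formula to $h_t(M_t)$, where $h_t(y)=\mathbb Eh(y+\mathcal N(0,\Lambda_T-\Lambda_t))$, and expand each jump to second order. The time derivative of $h_t$ and the second-order terms combine into $\frac12D^2h_t:(d\langle M\rangle-d\Lambda)$. The Taylor remainders give the cubic term. ∎

### Proof of Lemma 4.1

We may assume that $N$ is large. Let $\ell$ be the number of transitions, and let $R(t)\in\mathbb N^\ell$ count their firings. Then $\hat X=x+\mathsf VR/N$, where $\mathsf V$ has columns $v_\tau$.

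**Step 1: regularising the rates.** Let $\mathcal G$ be the part of the simplex where all $f_\tau\geq\lambda/4$. Choose bounded functions $\tilde f_\tau\ge\lambda/8$, with two bounded derivatives, that equal $f_\tau$ on $\mathcal G$.

The chain leaves $\mathcal G$ before time 1 with probability $O(1/N)$, by Doob's inequality and Gronwall's inequality on $[0,1]$. So using the rates $N\tilde f_\tau$ outside $\mathcal G$ costs $O(1/N)$ in total variation. Using them also inside $\mathcal G$ changes rates of order $N$ by $O(1)$, which costs $O(1/N)$ in relative entropy. Both changes are $O(N^{-1/2})$ in $H$.

We may therefore assume that $R$ has intensities $a_\tau(R)=N\beta_\tau(R/N)$, where $\beta_\tau(r)=\tilde f_\tau(x+\mathsf Vr)$.

Let $\dot r=\beta(r)$ with $r(0)=0$. Write $\beta(u)=\beta(r(u))$ and $B(u)=D\beta(r(u))$, and let $\Pi(u)$ be the propagator of $B$ from time $u$ to time 1. Set

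$$\mu=Nr(1),\qquad\Gamma=\int_0^1\Pi(u)\operatorname{diag}(\beta(u))\,\Pi(u)^\top du .$$

The spectrum of $\Gamma$ lies in $[c,C]$. Let $M_\tau=R_\tau-\int a_\tau\,du$. We write $O_*(\delta)$ for a random variable whose $L^q$ norm is at most $C_q\delta$ for every finite $q$. The usual estimates on a unit interval give

$$\sup_{u\le1}|R(u)/N-r(u)|=O_*(N^{-1/2}),\qquad R(1)-\mu=\int_0^1\Pi\,dM+O_*(1).\tag{2}$$

**Step 2: the discrete score.** Let $p$ be the law of $R(1)$. It is positive on $\mathbb N^\ell$. We claim that, for each $\tau$,

$$\Big\|\frac{p(\nu-e_\tau)}{p(\nu)}-1-\frac{e_\tau\cdot\Gamma^{-1}(\nu-\mu)}N\Big\|_{L^2(p(d\nu))}\lesssim\frac1N .\tag{3}$$

A path $\omega$ is a finite set of jump times, each marked by a transition. Its density with respect to Lebesgue measure on the ordered jump times is

$$\pi(\omega)=\prod_{(u,\tau')\in\omega}a_{\tau'}(R(u-))\ \exp\Big(-\int_0^1\sum_{\tau'}a_{\tau'}(R(u))\,du\Big).$$

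For a bounded deterministic function $w$, define

$$A_\tau(w)=\sum_{(s,\tau)\in\omega}w(s)\,\frac{\pi(\omega\setminus(s,\tau))}{\pi(\omega)} .$$

Integrating separately over the deleted jump gives $\mathbb E[g(R(1))A_\tau(w)]=\big(\int_0^1 w\big)\,\mathbb Eg(R(1)+e_\tau)$ for bounded $g$. Hence

$$\mathbb E[A_\tau(w)\mid R(1)=\nu]=\Big(\int_0^1w\Big)\frac{p(\nu-e_\tau)}{p(\nu)} .\tag{4}$$

We next expand $A_\tau(w)$. Let $\delta_{\tau'}(u)=a_{\tau'}(R(u-)-e_\tau)/a_{\tau'}(R(u-))-1$, which is $O(1/N)$. The ratio of densities equals $e^{\Theta_s}/a_\tau(R(s-))$, where

$$\Theta_s=\sum_{\tau'}\int_{(s,1]}\delta_{\tau'}\,dM_{\tau'}+\sum_{\tau'}\int_{(s,1]}\big(\log(1+\delta_{\tau'})-\delta_{\tau'}\big)\,dR_{\tau'} .$$

By (2), $\delta_{\tau'}=-B_{\tau'\tau}/(N\beta_{\tau'})+O_*(N^{-3/2})$ uniformly in time. Thus $\Theta_s=\Theta_s^0+O_*(1/N)$ uniformly in $s$, with

$$\Theta^0_s=-\frac1N\sum_{\tau'}\int_{(s,1]}\frac{B_{\tau'\tau}}{\beta_{\tau'}}\,dM_{\tau'},\qquad \sup_s|\Theta_s^0|=O_*(N^{-1/2}).$$

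Moreover $|\Theta_s|\le C(1+|R(1)|/N)$, and the number of jumps is dominated by a Poisson variable of mean $CN$. Therefore $e^{\Theta_s}=1+\Theta_s^0+O_*(1/N)$ uniformly in $s$.

Let $J(t)=\int_0^t w(s)\,a_\tau(R(s-))^{-1}dM_\tau(s)$, which is uniformly $O_*(N^{-1/2})$. Splitting $dR_\tau=a_\tau\,ds+dM_\tau$ gives

$$A_\tau(w)=\int_0^1w+J(1)+\int_0^1w\,\Theta^0_s\,ds+\int_0^1\Theta_s^0\,dJ(s)+O_*(1/N).$$

By pathwise Fubini, the last integral equals $-N^{-1}\sum_{\tau'}\int J(u-)B_{\tau'\tau}\beta_{\tau'}^{-1}dM_{\tau'}(u)$, which is $O_*(1/N)$. Also $J(1)=N^{-1}\int w\beta_\tau^{-1}dM_\tau+O_*(1/N)$.

Now take a vector function $h$ with $h(0)=0$ and bounded derivative. Use $w=\dot h_\tau$, apply Fubini to the remaining integral, and sum over $\tau$:

$$\sum_\tau A_\tau(\dot h_\tau)=\sum_\tau h_\tau(1)+\frac1N\sum_\tau\int_0^1\frac{(\dot h-Bh)_\tau}{\beta_\tau}\,dM_\tau+O_*(1/N).$$

For $\theta\in\mathbb R^\ell$, choose $h$ to solve $\dot h=Bh+\operatorname{diag}(\beta)\Pi^\top\theta$. Then $h(1)=\Gamma\theta$. By (2), the middle term is $\theta\cdot(R(1)-\mu)/N+O_*(1/N)$. Taking $\theta=\Gamma^{-1}e_\tau$, conditioning on $R(1)$ and using (4) proves (3).

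**Step 3: from the score to the law.** Let $\gamma$ be the density of $\mathcal N(\mu,N\Gamma)$. Let $\mathcal B$ be the set of integer points with $|\nu-\mu|_\infty\le cN$, where $c$ is small enough that $\mathcal B\subset\mathbb N^\ell$. Let $q$ be the probability distribution on $\mathcal B$ proportional to $\gamma$. We have

$$\operatorname{Var}_q\psi\lesssim N\sum_\tau\ \sum_{\nu,\,\nu-e_\tau\in\mathcal B}q(\nu)\big(\psi(\nu)-\psi(\nu-e_\tau)\big)^2.\tag{5}$$

To see this, extend $\psi$ multilinearly to the convex hull of $\mathcal B$ and apply (F1). On each unit cube, $\gamma$ varies by a bounded factor. The integral of the square of a multilinear function over the cube is comparable to the sum of its squared vertex values. Its squared gradient is bounded by the sum of the squared edge differences.

Apply (5) to $\psi=\sqrt{p/q}$. Put $\varrho_p=p(\nu-e_\tau)/p(\nu)$, and define $\varrho_q$ likewise. On $\mathcal B$, the ratio $\varrho_q$ is bounded below, and

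$$\varrho_q=1+\frac{e_\tau\cdot\Gamma^{-1}(\nu-\mu)}N+O\Big(\frac1N+\frac{|\nu-\mu|^2}{N^2}\Big).$$

Each summand of (5) equals $p(\nu)(1-\sqrt{\varrho_p/\varrho_q})^2$, which is $\lesssim p(\nu)(\varrho_p-\varrho_q)^2$. By (2) and (3), the sum is $O(N^{-2})$. So $\operatorname{Var}_q\psi\lesssim1/N$.

Since $\operatorname{Var}_q\psi=p(\mathcal B)-(\sum\sqrt{pq})^2$ and $p(\mathcal B)\ge1-C/N$, we obtain $H(p,q)\lesssim N^{-1/2}$.

**Step 4: returning to the counts.** The map $\mathsf V:\mathbb Z^\ell\to\mathbb L$ is onto. So $\mathbb Z^\ell$ has a basis consisting of preimages of the chosen basis of $\mathbb L$ and a basis of the kernel. Let $U'$ be uniform on the centred cell of this basis. Then $\mathsf VU'$ has the law of $U$.

On the cell around $\nu\in\mathcal B$, the function $\log\gamma$ varies by $O((1+|\nu-\mu|)/N)$. The $\gamma$-mass outside these cells is $O(1/N)$. Hence $q$, spread over its cells, is within $O(N^{-1/2})$ of $\gamma$ in $H$. By Step 3, the same is true of the law of $R(1)+U'$.

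Finally, apply the map $\nu\mapsto x+\mathsf V\nu/N$, which cannot increase $H$. It sends $\gamma$ to $\mathcal N(\varphi(x),\Sigma(x)/N)$, because $x+\mathsf Vr(1)=\varphi(x)$ and $\mathsf V\Gamma\mathsf V^\top=\Sigma(x)$. ∎

### Proof of Theorem 5.1

The sequence $\tilde X_i$ is Markov. Its kernel $\mathsf P(y)$ runs the chain for one time unit from $[y]$ and then adds $U/N$. If $[y]$ is not a state of the chain, let $\mathsf P(y)$ be any fixed nondegenerate Gaussian law on $x_0+V$.

**One step.** Let $1\le i<T$, $y\in x_0+V$ and $z=y-\Phi_i$. For a nondegenerate Gaussian law $\mathsf G=\mathcal N(\bar y,\Sigma'/N)$ on $x_0+V$, put

$$D^2=N\big|\Phi_{i+1}+D\varphi(\Phi_i)z+b_i(z)-\bar y\big|^2+\big|\Sigma(\Phi_i)+S_i(z)-\Sigma'\big|^2,$$

$$d=\min(1,D),\qquad e=N^{-1/2}+\sqrt N|z|^{k+1}+|z|^k.$$

We claim that

$$cd-Ce\le d_{TV}(\mathsf P(y),\mathsf G)\le\sqrt2\,H(\mathsf P(y),\mathsf G)\le C(d+e).\tag{6}$$

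If $e$ exceeds a small constant, this is trivial. Otherwise $|z|$ and $1/N$ are small. By (A2), $[y]$ is then a state satisfying the hypothesis of Lemma 4.1, and $\Sigma([y])$ has spectrum in $[c,C]$. That lemma replaces $\mathsf P(y)$ by $\mathcal N(\varphi([y]),\Sigma([y])/N)$ at cost $O(N^{-1/2})$. Taylor's formula and (F4) now give (6).

**Part (i).** We first show that

$$d_{TV}(\tilde X_2,Y_2)\lesssim N^{-1/2}.\tag{7}$$

Let $|g|\le1$ be measurable. The variable $z=\hat X(1)-\Phi_1$ is $O_*(N^{-1/2})$. So (6), with $\mathsf G=\mathsf Q_1(\hat X(1))$, gives

$$\mathbb Eg(\tilde X_2)=\mathbb E(\mathsf Q_1g)(\hat X(1))+O(N^{-1/2}).$$

The function $w\mapsto(\mathsf Q_1g)(\Phi_1+w/\sqrt N)$ is a nondegenerate Gaussian smoothing of a bounded function. Its first three derivatives are therefore bounded.

Up to $O_*(N^{-1/2})$, the vector $\sqrt Nz$ equals $N^{-1/2}\sum_\tau\int_0^1\Psi(1,u)v_\tau\,dM_\tau(u)$, where $M_\tau$ is the compensated firing count. This martingale has jumps $O(N^{-1/2})$. The density of its predictable covariation differs from $\Psi(1,u)G(\Phi(u))\Psi(1,u)^\top$ by $O_*(N^{-1/2})$. Lemma A.1 proves (7).

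By (7), we may start the kernel $\mathsf P$ from the law of $Y_2$, at a cost of $O(N^{-1/2})$. Work under the law of $Y$. Let $L_i$ be the likelihood ratio up to time $i$, so that $L_2=1$, and let $h_i=H^2(\mathsf P(Y_i),\mathsf Q_i(Y_i))$. By (6) and Gaussian moment bounds,

$$a:=\sum_{i=2}^{T-1}\mathbb Eh_i\lesssim\mathcal E^2+\varepsilon^2 .$$

The conditional mean of $\sqrt{L_{i+1}}$ is $\sqrt{L_i}(1-h_i)$. Let $\zeta$ be the first index with $L_\zeta>4$. Since $\mathbb EL_{\zeta\wedge T}=1$,

$$\mathbb E\big(1-\sqrt{L_{\zeta\wedge T}}\big)^2=2\,\mathbb E\sum_{i<\zeta\wedge T}\sqrt{L_i}\,h_i\le4a.$$

In particular, $\mathbb P(\zeta\le T)\le4a$. The total variation distance is therefore

$$\mathbb E(1-L_T)^+\le\mathbb P(\zeta\le T)+2\,\mathbb E\big|1-\sqrt{L_{\zeta\wedge T}}\big|\le4a+4\sqrt a .$$

This proves (i). Call its constant $C_1$.

**Part (ii).** We may assume that $Y'$ is a nondegenerate Gaussian on $(x_0+V)^{T-1}$, since otherwise $\Delta(Y')=1$.

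*Reduction to comparable marginals.* By (F4), there is $c_0>0$ such that any Gaussian within total variation $c_0$ of the standard one has mean of norm at most 1 and covariance between $I/2$ and $2I$. We may assume that $T\ge3$, $\Delta(Y')\le c_0/2$ and $C_1\varepsilon\le c_0/4$, as the claim is otherwise trivial.

Let $\mathcal E_j$ be the indicator for horizon $j$, so that $\mathcal E_2=0$. Let $j$ be the largest index in $[2,T-1]$ with $C_1\mathcal E_j\le c_0/4$. Then $\mathcal E_{j+1}\gtrsim\min(1,\mathcal E)$. By (i) at horizon $j$,

$$d_{TV}(Y_i',Y_i)\le c_0\qquad(2\le i\le j).\tag{8}$$

From now on we work under the law of $Y'$, and sums run over $2\le i\le j$. Given the past, $Y'_{i+1}$ is Gaussian, with a mean that is affine in the past and a deterministic covariance. Let $D_i,d_i,e_i$ be the quantities in (6) for this law and $y=Y_i'$. By (8), $\sum\mathbb Ee_i^2\lesssim\varepsilon^2$.

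*No affine predictor removes the discrepancy.* We claim that

$$\mathbb ED_i^2\gtrsim\mathbb E\big[N|b_i(Y_i-\Phi_i)|^2+|S_i(Y_i-\Phi_i)|^2\big].\tag{9}$$

Condition on $Y_i'$. The conditional expectation of an affine function of the past is affine in $Y'_i$. By Jensen's inequality, $\mathbb ED_i^2$ is therefore at least $N$ times the squared $L^2$ distance of $b_i(Y'_i-\Phi_i)$ from the affine functions, plus the squared distance of $S_i(Y_i'-\Phi_i)$ from the constants.

Change coordinates linearly so that $Y_i-\Phi_i$ is standard normal. By (8), the law of $Y'_i-\Phi_i$ then belongs to a fixed compact family of nondegenerate Gaussians. The polynomial $b_i$ still has no terms of degree below 2, and $S_i$ has no constant term. On these finite-dimensional spaces of polynomials, the two distances are norms that depend continuously on the Gaussian law. They are thus uniformly equivalent to the standard Gaussian $L^2$ norm. This proves (9).

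Put $\mathcal M=\sum\min(1,\mathbb ED_i^2)$. By (9), $\mathcal M\gtrsim\min(1,\mathcal E^2)$. Each $D_i^2$ is a sum of squares of Gaussian polynomials of degree at most $k$. So (F3) and the Paley–Zygmund inequality give

$$\mathbb Ed_i^2\asymp\|d_i^2\|_2\asymp\min(1,\mathbb ED_i^2).\tag{10}$$

*The discrepancies accumulate.* Let $l_i$ be the density of $\mathsf P(Y'_i)$ with respect to the conditional law of $Y'_{i+1}$, evaluated at $Y'_{i+1}$. Choose a large constant $C_2$. On the event $\{d_i\ge C_2e_i\}$, (6) shows that $(1-l_i)^+$ has conditional mean at least $cd_i$. Its conditional second moment is at most $Cd_i^2$, because $(1-l_i)^+\le2|1-\sqrt{l_i}|$. By Paley–Zygmund, it is at least $c_2d_i$ with conditional probability at least $c$, for a constant $c_2>0$.

Define

$$\mathcal W=\sum d_i^2\,\mathbf 1\{d_i\ge C_2e_i,\ |l_i-1|\ge c_2d_i\}.$$

By (10),

$$\mathbb E\mathcal W\ge c\Big(\sum\mathbb Ed_i^2-C_2^2\sum\mathbb Ee_i^2\Big)\ge c\mathcal M-C\varepsilon^2,\qquad\|\mathcal W\|_2\le C\mathcal M .$$

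If $\mathcal M$ is below a large multiple of $\varepsilon^2$, (ii) is trivial. Otherwise Paley–Zygmund gives $\mathbb P(\mathcal W\ge c\mathcal M)\ge c$, and hence

$$\mathbb P\Big(\sum(l_i-1)^2> c\mathcal M\Big)\ge c .\tag{11}$$

*From accumulation to total variation.* Let $L_i$ be the likelihood ratio of $\tilde X$ to $Y'$ up to time $i$, with $L_1=1$. Then $L_{i+1}-L_i=L_i(l_i-1)$ and $\mathbb E|L_{j+1}-1|\le2\Delta(Y')$. By Doob's inequality, $\min_iL_i\ge1/2$ except with probability $4\Delta(Y')$. Applying (F2) to $L-1$, we obtain for $0<u\le1$

$$\mathbb P\Big(\sum(l_i-1)^2>4u^2\Big)\le\frac{6\Delta(Y')}u+4\Delta(Y')\le\frac{10\Delta(Y')}u .$$

Take $u$ to be a small multiple of $\min(1,\sqrt{\mathcal M})$ and compare with (11). This gives $\Delta(Y')\gtrsim\min(1,\mathcal E)$, and (ii) follows.

**Part (iii).** Let $q$ be the joint density of $(Y_2,\dots,Y_T)$, and let $\bar q$ be its average over products of cells. Since $\Delta^\circ(Y)$ is the distance between the law of $\tilde X$ and $\bar q$,

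$$|\Delta(Y)-\Delta^\circ(Y)|\le d_{TV}(q,\bar q).$$

The matrices $\mathbf C(2)^{-1}$, $\Sigma(\Phi_i)^{-1}$ and $D\varphi(\Phi_i)$ are bounded. The Markov factorisation of $q$ therefore gives $\int|\nabla\sqrt q|^2\lesssim NT$.

By tensorisation, the uniform law on a product of rescaled cells has Poincaré constant $O(N^{-2})$, independently of $T$. On each such product, the average of $(\sqrt q-\sqrt{\bar q})^2$ is at most twice the variance of $\sqrt q$. Hence $H^2(q,\bar q)\lesssim T/N$, and (iii) follows. ∎

### Proof of Corollary 5.2

In (a), $K$ is bounded, so (1) applies.

For the other cases, write $A_i=D^2\varphi(\Phi_i)$. Jensen's inequality and Gaussian moment bounds give

$$\frac1{4N}\sum_{i=2}^{T-1}|A_i:\mathbf C(i)|^2\le\mathcal E^2\lesssim\frac1N\sum_{i=2}^{T-1}(1+\operatorname{tr}\mathbf C(i))^2,\tag{12}$$

where the colon contracts the two arguments of $A_i$ with the matrix.

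**(b)** Floquet theory gives $\Psi(t,u)=\dot\Phi(t)\vartheta(u)^\top+O(e^{-c(t-u)})$, with $\vartheta$ periodic and nonvanishing. Since $G$ is positive definite along the orbit,

$$\mathbf C(t)=v(t)\,\dot\Phi(t)\dot\Phi(t)^\top+O(1),\qquad v(t)\asymp t .$$

Differentiating $\varphi(\Phi(t))=\Phi(t+1)$ twice gives

$$w_i:=A_i[\dot\Phi(i),\dot\Phi(i)]=\ddot\Phi(i+1)-\Psi(i+1,i)\ddot\Phi(i).$$

Summing over $n$ consecutive steps,

$$\ddot\Phi(i+n)-\Psi(i+n,i)\ddot\Phi(i)=\sum_{j=0}^{n-1}\Psi(i+n,i+j+1)\,w_{i+j}.$$

Consider the component of the left side orthogonal to $\dot\Phi(i+n)$. For the first term its norm is bounded below, by the curvature assumption. For the second it is $O(e^{-cn})$. Fix $n$ large. Since $\Psi$ is bounded, any $n$ consecutive indices include one with $|w_i|\ge c$.

Now $A_i:\mathbf C(i)=v(i)w_i+O(1)$, so (12) gives $\mathcal E^2\asymp T^3/N$ for $T\geq T_0$. Moreover,

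$$\varepsilon^2/\mathcal E^2\lesssim T^{-2}+T/N .$$

This ratio is small for $T_0\le T\le N^{1/3}$, so Theorem 5.1 gives the claim in that range. Beyond it, use that the error is nondecreasing in $T$.

**(c)** Put $J=DF(x_0)$. Positive definiteness of $G(x_0)$ gives $\mathbf C(t)=e^{2\mu t}(\kappa\,ee^\top+o(1))$ with $\kappa>0$. The second variational equation gives

$$D^2\varphi(x_0)[e,e]=(2\mu I-J)^{-1}\big(e^{2\mu}I-\exp J\big)\,D^2F(x_0)[e,e]\ne0 .$$

Here both matrix factors are invertible, because every eigenvalue of $J$ has real part at most $\mu$.

By (12), $\mathcal E\asymp K/\sqrt N$ for $T\ge T_0$, with $K\asymp e^{2\mu T}$. Moreover, $\varepsilon^2/\mathcal E^2\lesssim T/K^2+TK/N$. This is small for $T_0\le T\le(\log N)/(4\mu)$, and we conclude as in (b). ∎

### Proof of Theorem 6.1

We may assume that $\eta\le1$, so that $T\le N$. A superscript $\times$ refers to the synchronised model, and $\pi$ now denotes summation over automaton states. Set $z=\hat X-\Phi$ and $z^\times=\hat X^\times-\Phi^\times$, so that $z=\pi z^\times$.

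A synchronised transition $\chi=(\tau,q_1,\dots,q_m)$ has limit rate $f_\chi(y)=\rho_\tau(\pi y)\prod_jy_{s_j,q_j}$. Its update vector $v_\chi(t)$ satisfies $\pi v_\chi=v_\tau$. Summing over the automaton states of the partners shows that the synchronised drift, written as a row vector, is $yA(t,\pi y)$. Here $A(t,x)$ is the generator of one synchronised agent in the environment $x$. It is bounded, with two bounded derivatives in $x$, on the simplex.

**Step 1: the original model stays near its fluid limit.** By (A2), $G(\Phi(u))\ge cI$ on $V$ for $u\ge1$. Hence $\int_1^t|\Psi(t,u)|^2du\lesssim K$. The propagator changes by a bounded factor over a unit interval, so

$$\int_0^t|\Psi(t,u)|^2du+\sup_{u\le t}|\Psi(t,u)|^2\lesssim K\qquad(t\le T).\tag{13}$$

Variation of constants gives

$$z(t)=\frac1N\sum_\tau\int_0^t\Psi(t,u)v_\tau\,dM_\tau(u)+\int_0^t\Psi(t,u)\,O\big(|z(u)|^2+1/N\big)\,du .$$

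By (13) and the boundedness of the rates, the first term has $L^4$ norm $O(\sqrt{K/N})$.

Let $\zeta$ be the first time at which $|z|>\theta:=c_1/\sqrt{KT}$, and let $n_4=\sup_{t\le T}\|z(t)\mathbf 1_{t\le\zeta}\|_4$. Then

$$n_4\le C\sqrt{K/N}+C\sqrt{KT}\,(\theta n_4+1/N).$$

For a small constant $c_1$, this gives $n_4\lesssim\sqrt{K/N}$.

On $[i,i+1]$, the supremum of $|z|$ is at most $C|z(i)|+O_*(N^{-1/2})$. Markov's inequality on each such interval yields

$$\mathbb P(\zeta\le T)\lesssim T(K/N)^2\theta^{-4}\lesssim T^3K^4/N^2\le\eta^4.\tag{14}$$

**Step 2: the automaton states.** We have

$$dz^\times=z^\times A(t,\Phi)\,dt+\hat X^\times\big(A(t,\hat X)-A(t,\Phi)\big)dt+O(1/N)\,dt+\frac1N\sum_\chi v_\chi\,dM_\chi .$$

The propagator of $A(t,\Phi)$ consists of stochastic matrices, so it is bounded. Variation of constants and Step 1 give

$$\|z^\times(t)\mathbf 1_{t\le\zeta}\|_2\lesssim T\sqrt{K/N}.\tag{15}$$

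**Step 3: the adjoint equation.** Let $\phi(t)$ solve $-\dot\phi=A(t,\Phi)\phi$, with $\phi(T)$ the indicator of the accepting states. Its entries lie in $[0,1]$. Define $\psi(t)\in V$ by

$$\psi\cdot w=\Phi^\times D_xA(t,\Phi)[w]\,\phi\qquad(w\in V).$$

Then $|\psi|\lesssim1$. Put

$$\bar g(t)=\int_t^T\Psi(u,t)^\top\psi(u)\,du,\qquad g=\phi+\pi^\top\bar g .$$

Differentiation shows that $g(t)\cdot w(t)$ is constant along every solution of the linearised synchronised equation with $\pi w\in V$. Consequently

$$\sigma^2=\int_0^T\sum_\chi(g\cdot v_\chi)^2f_\chi(\Phi^\times)\,dt .$$

Let $\gamma^2=\int_0^T|\bar g|^2dt$. We need three estimates:

$$\gamma\lesssim T\sqrt K,\qquad\gamma\lesssim\sigma+\sqrt T,\qquad\sup_t|\bar g|\lesssim1+\gamma.\tag{16}$$

The first follows from Minkowski's inequality and (13). The third holds because $1+|\bar g|$ changes by a bounded factor over a unit interval. For the second, note that $|\bar g\cdot v_\tau|\le|g\cdot v_\chi|+C$ and that the rates $f_\chi$ over $\tau$ sum to $f_\tau$. By (A2), $\int_1^T|\bar g|^2\lesssim\sigma^2+T$. The interval $[0,1]$ is controlled by $[1,2]$.

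The remainder of the synchronised drift after linearisation is $O(|z^\times||z|+1/N)$. Its image under $\pi$ is $O(|z|^2+1/N)$. Hence, on $\{\zeta>T\}$,

$$\Xi-Np_{\mathbb D}=M+\mathcal R,\qquad M=\sum_\chi\int_0^Tg\cdot v_\chi\,dM_\chi ,$$

where $\mathcal R$ is $N$ times the integral over $[0,T\wedge\zeta]$ of the remainder paired with $g$. By Step 1 and (15),

$$\mathbb E|\mathcal R|\lesssim\gamma\sqrt T\,K+T^2K.\tag{17}$$

**Step 4: individual properties.** We have $\mathbb EM=0$ and $\mathbb EM^2\lesssim N(T+\gamma^2)\lesssim NT^2K$. By (14), (16) and (17),

$$\big|\mathbb E\Xi/N-p_{\mathbb D}\big|\le\mathbb P(\zeta\le T)+\frac{\mathbb E|\mathcal R|}N+\frac{\|M\|_2\,\mathbb P(\zeta\le T)^{1/2}}N\lesssim\eta^2 .$$

**Step 5: collective properties.** Apply Lemma A.1 to the martingale with terminal value $M/(\sigma\sqrt N)$. Let $\Lambda_t$ be the integral defining $\sigma^2$, taken up to time $t$ and divided by $\sigma^2$.

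By (14), (15) and (16), the covariation term is at most a constant times

$$\frac{T+\gamma^2}{\sigma^2}\Big(T\sqrt{K/N}+\mathbb P(\zeta\le T)\Big)\lesssim(1+\sigma^{-2})\,\eta .$$

The cubic term is at most a constant times

$$\frac{(1+\gamma)(T+\gamma^2)}{\sigma^3\sqrt N}\lesssim(1+\sigma^{-3})\,\eta .$$

By (14), (16) and (17), replacing $M/(\sigma\sqrt N)$ by $\Xi^*$ costs at most

$$\frac{\mathbb E|\mathcal R|}{\sigma\sqrt N}+2\,\mathbb P(\zeta\le T)\lesssim(1+\sigma^{-1})\,\eta .$$

This proves the bound for smooth $h$.

Finally, enclose the indicator of $I$ between two functions smoothed at scale $\kappa\le1$. The resulting error is $O(\kappa+\kappa^{-3}(1+\sigma^{-3})\eta)$. Optimising over $\kappa$ gives the bound for intervals. ∎
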